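\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof That Connecting Double Traversals\\
Are Unnecessary in Rectangular Warehouses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An order picker leaves a depot, collects a list of items and returns,
travelling as little as possible.
Dunn, Charkhgard, Eshragh and Stojanovski showed that,
in a rectangular warehouse with any number of cross-aisles,
some shortest route never links travel in two cross-aisles
by a doubly traversed stretch of aisle.
We prove their theorem without case analysis.
Among the shortest routes, take one whose cross-aisle edges have the least
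total height.
If such an edge met the top of a doubly traversed subaisle,
it could be moved to the bottom at no cost, contrary to this choice.
\end{abstract}

\begin{keyword}
Warehousing \sep Picker routing \sep Tour subgraphs \sep Exchange argument
\end{keyword}

\end{frontmatter}


\section{Introduction}
\label{introduction}

In the picker routing problem, one seeks a shortest closed walk through
a depot and a given set of storage locations.
Dynamic programs for parallel-aisle warehouses are due to
Ratliff and Rosenthal~\cite{ratliff} for two cross-aisles,
to Roodbergen and de Koster~\cite{roodbergen} for three,
and to Pansart et al.~\cite{pansart} for an arbitrary number.
One of the options they examine in each subaisle is to traverse it twice.
Revenant et al.~\cite{revenant} proved that this option can be dropped in
rectangular warehouses with two cross-aisles, and gave larger layouts in
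which it cannot.
Dunn et al.~\cite{dunn} then proved that every rectangular warehouse has an
optimal route with no \emph{connecting} double traversal, meaning one that
meets cross-aisle travel at both ends.
Their theorem underlies later results on the structure of optimal
routes~\cite{deterministic,boundary}.

The proof in~\cite{dunn}, which is the only one we know of, uses a
length-preserving transformation to reduce the number of subaisles in
connecting double traversals.
The transformation can create a new double traversal in the next aisle,
so this number need not fall.
The proof therefore distinguishes five states, treats them in two
preliminary and three main cases, and follows the remaining configuration
from aisle to aisle to establish termination.

In this letter, we keep the transformation of~\cite{dunn} and change the
measure of progress.
We apply the transformation to a single subaisle, and only in the direction
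that moves a cross-aisle edge downward.
The total height of the cross-aisle edges then falls, whatever the next aisle
contains, and the states, the cases and the termination argument all
become unnecessary.
Breaking ties by a second objective is a standard device, and
length-preserving flips of corners are familiar from rectilinear Steiner
trees~\cite{hwang}.
Our contribution is the observation that this choice of objective settles
the theorem in one step.

We use the model of~\cite{dunn}.
There are $m \geq 1$ vertical aisles and $n \geq 2$ horizontal cross-aisles,
the latter numbered from bottom to top.
Aisle $i$ meets cross-aisle $j$ at $v_{i,j}$, and the part of the aisle from
$v_{i,j}$ to $v_{i,j+1}$ is a \emph{subaisle}.
The finite set $P$ of required points consists of the items, which lie inside
subaisles, and the depot, which lies inside a subaisle or at an intersection.
The vertices of the warehouse graph $G$ are the intersections and the points
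of $P$.
Vertices that are consecutive along an aisle or a cross-aisle are joined by
two parallel copies of an edge of positive length.
Throughout, the warehouse is \emph{rectangular}: the length of the subaisle
from $v_{i,j}$ to $v_{i,j+1}$ depends only on $j$, and the length of the
horizontal edge $v_{i,j}v_{i+1,j}$ depends only on $i$.

Section~\ref{prerequisites} gives the definitions and states the theorem,
and Section~\ref{proof} proves it.


\section{Prerequisites}
\label{prerequisites}

A \emph{tour subgraph} is a subgraph of $G$ that contains $P$ and is traced
by a closed walk using each of its edges once.
Its length is the sum of its edge lengths, with parallel copies counted
separately.
The only outside result we need is Euler's criterion, in the following form.

\begin{theoremA}[see \cite{ratliff}]
\label{thm:euler}
The tour subgraphs are exactly the connected subgraphs of $G$ that contain
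$P$ and have no vertex of odd degree.
\end{theoremA}

A subaisle is \emph{doubled} in $T$ if $T$ contains both copies of every edge
along it.
As in~\cite{dunn}, for $j<k$ we say that $T$ has a \emph{double edge} from
$v_{i,j}$ to $v_{i,k}$ if all subaisles between these vertices are doubled
and no intersection strictly between them meets a horizontal edge of $T$.
The double edge is \emph{connecting} if each of $v_{i,j}$ and $v_{i,k}$ meets
a horizontal edge of $T$.

\begin{thm}
\label{thm:main}
Every rectangular warehouse graph $G$ has a minimum length tour subgraph $T$
in which no horizontal edge meets the upper end of a doubled subaisle.
In particular, $T$ has no connecting double edge.
\end{thm}

The second assertion is the main theorem of~\cite{dunn}.
It follows from the first, because the top subaisle of a connecting double
edge is doubled and meets a horizontal edge at its upper end.


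\section{Proof}
\label{proof}

Define the \emph{height} of a tour subgraph $T$ by
\begin{equation*}
H(T) = \sum_{j=1}^{n} j \, h_j(T),
\end{equation*}
where $h_j(T)$ is the number of horizontal edges of $T$ in cross-aisle $j$,
counted with multiplicity.
Figure~\ref{fig:exchange} shows the exchange that lowers it.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  vtx/.style={circle, draw, fill=white, minimum size=20pt, inner sep=0pt}]
  \node[vtx] (a)  at (0,2) {$a$};
  \node[vtx] (b)  at (0,0) {$b$};
  \node[vtx] (ap) at (2,2) {$a'$};
  \node[vtx] (bp) at (2,0) {$b'$};
  \draw[thick, double, double distance=4pt] (a) -- (b);
  \draw[thick] (a) -- (ap);
  \node at (1,-0.8) {$T$};

  \draw[->, thick] (3.1,1) -- (4.1,1);

  \node[vtx] (A)  at (5.2,2) {$a$};
  \node[vtx] (B)  at (5.2,0) {$b$};
  \node[vtx] (Ap) at (7.2,2) {$a'$};
  \node[vtx] (Bp) at (7.2,0) {$b'$};
  \draw[thick] (A) -- (B) -- (Bp) -- (Ap);
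  \node at (6.2,-0.8) {$T'$};
\end{tikzpicture}
\caption{The exchange. Vertical lines stand for whole subaisles.
All other edges of $T$, including any further ones on this rectangle,
are kept and are not drawn.}
\label{fig:exchange}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are finitely many tour subgraphs, and $G$ itself is one.
Among those of minimum length, choose $T$ of minimum height.

Suppose that the subaisle from $b = v_{i,j}$ up to $a = v_{i,j+1}$ is doubled
and that $T$ contains a horizontal edge $aa'$, where $a' = v_{i',j+1}$ and
$i' = i \pm 1$.
Let $b' = v_{i',j}$.
Form a multigraph $T'$ from $T$ by removing one copy of each edge of the path
$(b,a,a')$ and adding one copy of the path $(b,b',a')$.
Here paths are named by their ends and corners, and each vertical step runs
along a whole subaisle.
Then:
\begin{enumerate}[(i)]
\item $T'$ has the same length as $T$, since the warehouse is rectangular.
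\item All degrees in $T'$ are even, since the two paths have the same ends.
\item $T'$ is connected and contains $P$.
Indeed, one copy of the doubled subaisle remains, so $T'$ contains the path
$(a,b,b',a')$.
This path passes through both ends of every removed edge and through every
new vertex.
\end{enumerate}
No edge occurs three times in $T'$: deleting two copies of each such edge
would preserve (ii) and (iii) and, by Theorem~\ref{thm:euler}, give a tour
subgraph shorter than $T$.
Hence $T'$ is a subgraph of $G$, and so it is a tour subgraph of minimum
length.
But the only change to the horizontal edges is that one has moved from
cross-aisle $j+1$ to cross-aisle $j$.
Thus $H(T') = H(T) - 1$, contradicting the choice of $T$.
\end{proof}

Because the first assertion of Theorem~\ref{thm:main} assumes nothing about
the lower end of the subaisle, it also yields the earlier result for two
cross-aisles.

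\begin{cor}[Revenant et al.~\cite{revenant}]
A rectangular warehouse with $n=2$ has a minimum length tour subgraph with
no doubled subaisle.
\end{cor}

\begin{proof}
Reflect the warehouse, if necessary, so that the depot is not on the upper
cross-aisle, and take $T$ from Theorem~\ref{thm:main}.
The upper end of a doubled subaisle would lie outside $P$ and meet only one
pair of parallel edges of $T$.
Deleting this vertex and that pair would leave a shorter tour subgraph.
\end{proof}


\section{Conclusion}

In a rectangular warehouse, connecting double edges are excluded by a
tie-breaking rule: no shortest tour subgraph of least height contains one.
The argument is also constructive.
Starting from any shortest tour subgraph, one may apply the exchange of
Figure~\ref{fig:exchange} wherever it is available, in any order.
Each application lowers the height by one, so the process stops, and the
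result is a shortest tour subgraph with no connecting double edge.


\end{document}
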